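\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\Ot}{\widetilde{O}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{On the Test Length Needed for Normal Inference in Multidimensional Computerized Adaptive Testing:\\ A Sharp Fifth-Power Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how long a multidimensional computerized adaptive test must be before its information-based confidence intervals can be trusted. Existing normality theorems fix both the item pool and the number of abilities. For the multidimensional two-parameter logistic model with $d$ abilities and $T\ge d^2$ items, under item-type reuse, we determine the worst-case error of the normal approximation to a studentized maximum likelihood estimate. For both the D-optimal and the weighted A-optimal selection rule, this error has exact order $\min\{1,(d^5/T)^{1/4}\}$ in a smooth metric for weak convergence. The upper bound has no logarithmic factor, does not depend on the size of the pool, and does not assume that the selection stabilizes. Normal inference is therefore uniformly valid if and only if $T/d^5\to\infty$. When $T=o(d^5)$, there are pools with nonnegative loadings on which the information matrix stabilizes and every ability is estimated consistently, yet the coverage probability for the intentional ability tends to zero.
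\end{abstract}

\section{Introduction}

A computerized adaptive test (CAT) chooses each question in light of the answers already given. In multidimensional CAT (MCAT), the examinee is described by a vector of $d$ abilities, some of which are to be reported while the others only influence the responses. A reported score is usually accompanied by a standard error computed from the Fisher information, and is interpreted through a normal approximation.

The most common item-selection rules optimize a function of the information matrix one step ahead, at the current ability estimate. The D-optimal rule (Segall, 1996) uses the determinant, and rules of A-optimal type (van der Linden, 1999; Mulder \& van der Linden, 2009) use a weighted sum of variances. They are adaptive relatives of the design algorithm of Wynn (1970). Chang and Ying (2009) proved asymptotic normality for unidimensional adaptive tests. In several dimensions, it was proved for adaptive D-optimal designs by Pronzato (2010) and Freise, Gaffke, and Schwabe (2021), and for a general class of greedy rules by Li and Zhao (2024). Lee and Li (2026) developed this theory for MCAT with intentional and nuisance abilities, and asked for its extension to an increasing number of abilities.

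These are limit theorems for a fixed model. They do not say how the test length $T$ must compare with $d$, and to our knowledge no error bound for the normal approximation under these rules was available. For independent observations, a sample size of order $d^2$ suffices, up to logarithms and under regularity conditions (Portnoy, 1988; He \& Shao, 2000). Since the greedy rules drive the average information matrix to a deterministic optimum, one might expect a similar answer in MCAT.

In this paper we show that the answer is $d^5$. For the standard rules and the ordinary maximum likelihood (ML) estimator, the error of the normal approximation is at most a constant times $(d^5/T)^{1/4}$, uniformly over item pools and over linear combinations of the abilities. A pool with $2d-1$ item types attains this order. Below the threshold, the usual confidence interval can miss the intentional ability with probability tending to one. This can happen at test lengths for which the weighted mean squared error is already asymptotically optimal.

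The closest work outside psychometrics concerns adaptively collected regression data. Lai and Wei (1982) showed that, in fixed dimension, stability of the design matrix yields asymptotic normality. Ties between treatments can destroy both properties in bandit experiments (Zhang, Janson, \& Murphy, 2020). Lattimore (2023) and Lin, Ying, Ghosh, Khamaru, and Zhang (2023) constructed adaptive designs that inflate the error in one direction by a factor of order $\sqrt d$. Our lower bound shares their idea of making many small biases add up. Their designs are built for that purpose, whereas here the rule is prescribed and itself stabilizes the information. Our task is to find exactly how much bias survives this stabilization.

Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:methods} defines the estimator, the rules, and the error measures. Section~\ref{sec:theory} states the results. Section~\ref{sec:pool} describes the least favorable pool, and Section~\ref{sec:discuss} discusses limitations and open questions. The proofs are in the Appendices.

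\section{Problem Formulation}\label{sec:problem}

We use the multidimensional two-parameter logistic model. The pool has $M$ item types with known parameters $(\alpha_a,b_a)\in\R^d\times\R$, where $d\ge2$ and the vectors $\alpha_a$ span $\R^d$. An examinee with ability $\theta$ answers an item of type $a$ correctly with probability
\[
p_a(\theta)=p(\alpha_a^\top\theta-b_a),\qquad p(x)=e^x/(1+e^x).
\]
We work in the item-type reuse regime of Lee and Li (2026): every type has at least $T$ operational items, so no type runs out. The number $M$ is unrestricted, and the pool may change with $d$ and $T$.

The true ability $\theta^*$ lies in a compact convex set $\Theta\subset\R^d$. Let $j_t$ be the type given at step $t$, let $Y_t$ be the response, and let $\mathcal F_t$ be the history through step $t$. The type $j_t$ is determined by $\mathcal F_{t-1}$, and $Y_t\mid\mathcal F_{t-1}\sim\operatorname{Bernoulli}(p_{j_t}(\theta^*))$.

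\subsection{Intentional and Nuisance Abilities}

As in Mulder and van der Linden (2009), the first $d_I$ abilities are intentional and the remaining ones are nuisance abilities. For $\delta\in(0,1]$, let $W_\delta$ be the diagonal matrix with entry $1$ for each intentional ability and $\delta$ for each nuisance ability.

\section{Methods and Evaluation Metrics}\label{sec:methods}

\subsection{Ability Estimator}

The ML estimator $\htheta_t$ maximizes the likelihood of the first $t$ responses over $\Theta$. With $w(x)=p(x)\{1-p(x)\}$, the item information and the cumulative information are
\[
\mathcal I_a(\theta)=w(\alpha_a^\top\theta-b_a)\,\alpha_a\alpha_a^\top,
\qquad
\Lambda_t(\theta)=\sum_{s=1}^t\mathcal I_{j_s}(\theta).
\]

\subsection{Item-Selection Rules}

The test begins with $t_0\le T$ fixed items whose information is nonsingular. For $t\ge t_0$,
\begin{equation}\label{eq:rule}
j_{t+1}\in\operatorname*{arg\,min}_{1\le a\le M}\ \Phi\big\{\Lambda_t(\htheta_t)+\mathcal I_a(\htheta_t)\big\},
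\end{equation}
with ties broken in any way that depends only on the history. The \emph{D-optimal rule} uses $\Phi(\Lambda)=-\log\det\Lambda$. The \emph{weighted A-optimal rule} of Lee and Li (2026) uses $\Phi(\Lambda)=\tr(W_\delta\Lambda^{-1})$, and $\delta=1$ gives the ordinary A-optimal rule.

For the criterion in use, let $\mathcal I_*=\sum_a\pi_a\mathcal I_a(\theta^*)$ minimize $\Phi$ among the positive definite matrices of this form, where $\pi$ is a probability vector. The matrix $\mathcal I_*$ is unique by strict convexity. We do not require the optimal $\pi$ to be unique.

\subsection{Evaluation Metrics}

Estimation accuracy is measured by the weighted mean squared error
\[
\operatorname{WMSE}_\delta=\E\big\{(\htheta_T-\theta^*)^\top W_\delta(\htheta_T-\theta^*)\big\}.
\]
Inference on an ability or composite $u^\top\theta^*$, $u\ne0$, is based on the Wald statistic
\[
Z_T(u)=\frac{u^\top(\htheta_T-\theta^*)}{\{u^\top\Lambda_T(\htheta_T)^{-1}u\}^{1/2}}.
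\]
With $G\sim N(0,1)$, we measure the distance of a random variable $Z$ from normality by
\[
\rho(Z)=\sup\big\{|\E h(Z)-\E h(G)|:\ h\in C^3(\R),\ \|h^{(k)}\|_\infty\le1\text{ for }k=0,1,2,3\big\}.
\]
A sequence converges in distribution to $N(0,1)$ if and only if $\rho$ tends to zero along it. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\section{Uniform Optimality and the Threshold for Normality}\label{sec:theory}

Our conditions involve a single constant $B\ge1$. None of them concerns the items that the rule goes on to select.

\begin{assumption}[Bounded logits]\label{a:1}
$|\alpha_a^\top\theta-b_a|\le B$ for all $a$ and all $\theta\in\Theta$.
\end{assumption}

\begin{assumption}[Interior ability]\label{a:2}
Every $\theta$ with $\max_a|\alpha_a^\top(\theta-\theta^*)|\le1/B$ belongs to $\Theta$.
\end{assumption}

\begin{assumption}[Initial items]\label{a:3}
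$t_0\le Bd$ and $\Lambda_{t_0}(\theta^*)\succeq T^{-B}\mathcal I_*$.
\end{assumption}

\begin{assumption}[Conditioning; weighted A-optimal rule only]\label{a:4}
The condition number of $\mathcal I_*^{-1/2}W_\delta\,\mathcal I_*^{-1/2}$ is at most $B$.
\end{assumption}

For a fixed pool, a fixed nonsingular start, and an interior $\theta^*$, these assumptions hold for some $B$. When $\Theta=[-3,3]^d$, Assumption~\ref{a:1} holds uniformly in $d$ if the item parameters are bounded and each item loads on a bounded number of abilities. The D-optimal rule needs no conditioning assumption.

The first theorem shows that the information stabilizes, and the optimal risk is attained, uniformly over pools.

\begin{theorem}[Stabilization and weighted risk]\label{thm:risk}
Suppose Assumptions~\ref{a:1}--\ref{a:4} hold. There is a constant $C$, depending only on $B$, such that the following hold whenever $T\ge Cd^4\log^2T$.
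\begin{enumerate}
\item Under either rule, with probability at least $1-T^{-3}$,
\[
\Big\|\frac1T\,\mathcal I_*^{-1/2}\Lambda_T(\htheta_T)\,\mathcal I_*^{-1/2}-I\Big\|\le C\Big(\frac{d^4\log^2T}{T}\Big)^{1/4}.
\]
\item Under the weighted A-optimal rule,
\[
\Big|\frac{T\cdot\operatorname{WMSE}_\delta}{\tr(W_\delta\mathcal I_*^{-1})}-1\Big|\le C\Big(\frac{d^4\log^2T}{T}\Big)^{1/4}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The quantity $\tr(W_\delta\mathcal I_*^{-1})$ is the optimal limiting risk identified by Lee and Li (2026) for a fixed pool. We now state the main result.

\begin{theorem}[Sharp error of the normal approximation]\label{thm:main}
Consider either rule.
\begin{enumerate}
\item (Upper bound) Under Assumptions~\ref{a:1}--\ref{a:4}, with $C$ depending only on $B$,
\[
\sup_{u\neq0}\rho\{Z_T(u)\}\le C\,(d^5/T)^{1/4}.
\]
\end{enumerate}
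For the converse, fix $\delta$, let $d_I=1$, and let $Z_T$ be the Wald statistic of the intentional ability. There are positive constants $B_0,c,T_0$, depending only on $\delta$, with the following properties.
\begin{enumerate}
\setcounter{enumi}{1}
\item (Lower bound) For all $d\ge2$ and $T\ge\max(d^2,T_0)$, there is a test with $2d-1$ item types that satisfies Assumptions~\ref{a:1}--\ref{a:4} with $B=B_0$ and has
\[
\rho(Z_T)\ge c\min\{1,(d^5/T)^{1/4}\}.
\]
\item (Loss of coverage) Along any sequence with $T\ge d^2$ and $T/d^5\to0$, there are such tests for which $Z_T\to-\infty$ in probability. Hence the coverage of the two-sided Wald interval tends to zero at every fixed nominal level.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper} for the first statement and Appendix~\ref{app:lower} for the others.\end{proof}

\begin{corollary}[Fifth-power law]\label{cor}
Fix either rule, $\delta$, $d_I=1$, and $B\ge B_0$. Let $T\to\infty$ with $d=d(T)\ge2$ and $T\ge d^2$. Then
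\[
\sup\ \sup_{u\ne0}\ \sup_{x\in\R}\big|\Pr\{Z_T(u)\le x\}-\Pr(G\le x)\big|\to0
\quad\text{if and only if}\quad T/d^5\to\infty,
\]
where the first supremum is over all tests satisfying Assumptions~\ref{a:1}--\ref{a:4}.
\end{corollary}
\begin{proof}
Along any sequence of tests and vectors $u$, uniform convergence of the distribution functions and convergence of $\rho$ to zero are both equivalent to weak convergence to $N(0,1)$. Apply the first two statements of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Fixed dimension]
Theorem~\ref{thm:main} is informative even for $d=2$. It makes the known limit theorems uniform over pools and abilities, and shows that the uniform rate is exactly $T^{-1/4}$, slower than the classical $T^{-1/2}$.
\end{remark}

\begin{remark}[Stabilization is not enough]\label{rem:stable}
In fixed dimension, normality is deduced from stabilization of the information matrix. This implication fails when $d$ grows. In the tests of the third statement, $\Lambda_T(\htheta_T)$ converges to $I$ in operator norm after a deterministic normalization, and $\htheta_T-\theta^*$ tends to zero in the maximum norm, both in probability. If also $T/(d^4\log^2T)\to\infty$, Theorem~\ref{thm:risk} shows that the weighted A-optimal rule attains the optimal weighted risk. The loss of coverage is caused by the selection: on the same pool, a nonadaptive test with the same limiting information has an asymptotically standard normal $Z_T$. These facts are verified at the end of Appendix~\ref{app:lower}.
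\end{remark}

\section{A Least Favorable Item Pool}\label{sec:pool}

\subsection{Design of the Pool}

Label the abilities $0,1,\dots,d-1$, where ability $0$ is intentional, and let $e_0,\dots,e_{d-1}$ be the coordinate vectors. Take $\Theta=[-1,1]^d$ and $\theta^*=0$. For a small $\gamma>0$ and $1\le i\le d-1$, the item types are
\begin{equation}\label{eq:pool}
\begin{array}{lll}
\text{type }0: & \alpha=e_0, & b=1,\\
\text{type }(i,+): & \alpha=e_i+\gamma e_0, & b=1,\\
\text{type }(i,-): & \alpha=e_i, & b=-1.
\end{array}
\end{equation}
Thus each nuisance ability has an easy item and a hard item, and the hard item has a small cross-loading on the intentional ability. The test starts with one item of each type.

\subsection{Origin of the Exponent}

The following heuristic describes the proof in Appendix~\ref{app:lower}. Each ability receives on the order of $n=T/d$ items, so its estimate fluctuates on the scale $n^{-1/2}$. The cross-loading changes the comparison between the easy and the hard item only by a relative amount $\gamma^2$. As long as $\gamma$ is small compared with $n^{-1/4}$, the rule therefore gives the hard item when ability $i$ is currently overestimated, and the easy item otherwise.

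The examinee then tends to do worse on hard items than the other responses suggest. The likelihood explains this by lowering the intentional ability. Each nuisance ability contributes a downward bias of order $\gamma$ standard errors, and the total can reach $d\,n^{-1/4}=(d^5/T)^{1/4}$. The upper bound in Theorem~\ref{thm:main} says that no pool is worse by more than a constant factor.

\section{Discussion and Future Work}\label{sec:discuss}

We have determined the worst-case accuracy of normal inference under the two standard information-based rules of MCAT. The guarantee requires no knowledge of the limiting selection frequencies and no bound on the number of item types. Its converse shows that neither a stable information matrix nor an optimal overall risk certifies the confidence interval for an individual ability.

The threshold is a worst-case statement. The examinee in \eqref{eq:pool} is equally well matched to two item types in every nuisance dimension, and the cross-loadings all push in the same direction. A particular pool or a typical examinee may need far fewer items. The exact rate is proved in the metric $\rho$, although the threshold in Corollary~\ref{cor} does not depend on that choice. We do not claim that the exponent $4$ in Theorem~\ref{thm:risk} is sharp.

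Our proofs use the availability of the optimal item types throughout the test, and the strict convexity that comes from $\delta>0$. The thresholds for pools that are depleted during the test, and for $\delta=0$, remain open. It would also be useful to find a correction of the final score that restores coverage below $d^5$ while leaving the selection rule unchanged.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}\small

Abbasi-Yadkori, Y., P\'al, D., \& Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems, 24}.

Chang, H.-H., \& Ying, Z. (2009). Nonlinear sequential designs for logistic item response theory models with applications to computerized adaptive tests. \emph{Annals of Statistics, 37}, 1466--1488.

Freise, F., Gaffke, N., \& Schwabe, R. (2021). The adaptive Wynn algorithm in generalized linear models with univariate response. \emph{Annals of Statistics, 49}, 702--722.

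He, X., \& Shao, Q.-M. (2000). On parameters of increasing dimensions. \emph{Journal of Multivariate Analysis, 73}, 120--135.

Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). \emph{Annals of Statistics, 2}, 849--879.

Lai, T. L., \& Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics, 10}, 154--166.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. \emph{Conference on Learning Theory}.

Lee, S., \& Li, X. (2026). On the asymptotics of item selection in multidimensional computerized adaptive testing. arXiv:2608.00201.

Li, X., \& Zhao, H. (2024). Globally-optimal greedy experiment selection for active sequential estimation. arXiv:2402.08602.

Lin, L., Ying, M., Ghosh, S., Khamaru, K., \& Zhang, C.-H. (2023). Statistical limits of adaptive linear models: Low-dimensional estimation and inference. \emph{Advances in Neural Information Processing Systems, 36}.

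Mulder, J., \& van der Linden, W. J. (2009). Multidimensional adaptive testing with optimal design criteria for item selection. \emph{Psychometrika, 74}, 273--296.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Annals of Statistics, 16}, 356--366.

Pronzato, L. (2010). One-step ahead adaptive D-optimal design on a finite design space is asymptotically optimal. \emph{Metrika, 71}, 219--238.

Segall, D. O. (1996). Multidimensional adaptive testing. \emph{Psychometrika, 61}, 331--354.

van der Linden, W. J. (1999). Multidimensional adaptive testing with a minimum error-variance criterion. \emph{Journal of Educational and Behavioral Statistics, 24}, 398--412.

Wynn, H. P. (1970). The sequential generation of D-optimum experimental designs. \emph{Annals of Mathematical Statistics, 41}, 1655--1664.

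Zhang, K. W., Janson, L., \& Murphy, S. A. (2020). Inference for batched bandits. \emph{Advances in Neural Information Processing Systems, 33}.

\endgroup

\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

In this appendix, $c$ and $C$ are positive constants that depend only on $B$, and $L=\log T$. We first show that the average information is close to its optimum after about $d^4L^2$ items. We then bound its remaining fluctuation without losing a logarithm.

\paragraph{Normalization.}
Replace $\theta$ by $\mathcal I_*^{1/2}(\theta-\theta^*)$, and transform the item parameters, $u$, and $W_\delta$ accordingly. This changes neither the selected items nor the Wald statistics. We may thus assume $\theta^*=0$ and $\mathcal I_*=I$. After multiplication by a scalar, the weighted A-criterion is $\Phi(\Lambda)=\tr(W\Lambda^{-1})$ with $B^{-1}I\preceq W\preceq I$. For the D-criterion put $W=I$. In both cases $\nabla\Phi(I)=-W$. Write $|y|_W^2=y^\top Wy$.

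Let $v_a=w(b_a)^{1/2}\alpha_a$, so that $\mathcal I_a(0)=v_av_a^\top$. By Assumption~\ref{a:1}, $c\le w(b_a)\le1/4$. The derivative of $\Phi$ at $I$ in the feasible direction $v_av_a^\top-I$ is nonnegative, which is the usual equivalence condition (Kiefer, 1974). Hence
\begin{equation}\label{eq:equiv}
\sum_a\pi_av_av_a^\top=I,\qquad |v_a|_W^2\le\tr W,\qquad |v_a|^2\le Bd .
\end{equation}
Put $x_t=v_{j_t}$ and $\xi_t=\{Y_t-p_{j_t}(0)\}/w(b_{j_t})^{1/2}$. The $\xi_t$ are martingale differences with conditional variance one and $|\xi_t|\le C$. Define
\begin{gather*}
S_t=\sum_{s\le t}x_s\xi_s,\qquad \Lambda_t=\sum_{s\le t}x_sx_s^\top,\qquad
\varepsilon_t=\max_a|\alpha_a^\top\htheta_t|\le2B,\\
\hat\Lambda_t=\Lambda_t(\htheta_t),\qquad \bar\Lambda_t=\int_0^1\Lambda_t(s\htheta_t)\,ds .
\end{gather*}
Let $\Gamma_t,\hat\Gamma_t,\bar\Gamma_t$ denote $\Lambda_t,\hat\Lambda_t,\bar\Lambda_t$ divided by $t$. Note that $\E|S_t|^2\le Bdt$.

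Write $\mathcal I_a(\htheta_t)=r_av_av_a^\top$, suppressing $t$. Since $|(\log w)'|\le1$,
\begin{equation}\label{eq:weights}
|\log r_a|\le\varepsilon_t,\qquad |r_a-1|\le C|v_a^\top\htheta_t|,\qquad
e^{-\varepsilon_t}\Lambda_t\preceq\hat\Lambda_t,\ \bar\Lambda_t\preceq e^{\varepsilon_t}\Lambda_t ,
\end{equation}
where both matrix bounds apply to both matrices. By the rank-one update formulas, the D-optimal and weighted A-optimal rules respectively maximize
\begin{equation}\label{eq:gains}
r_a\,v_a^\top\hat\Lambda_t^{-1}v_a
\qquad\text{and}\qquad
\frac{r_a|\hat\Lambda_t^{-1}v_a|_W^2}{1+r_a\,v_a^\top\hat\Lambda_t^{-1}v_a}.
\end{equation}

\begin{lemma}\label{lem:mle}
For $t\ge t_0$ we have $\htheta_t^\top\Lambda_t\htheta_t\le CS_t^\top\Lambda_t^{-1}S_t$. If $\varepsilon_t<1/B$, then $\htheta_t=\bar\Lambda_t^{-1}S_t$. Moreover, on an event $\mathcal G$ of probability at least $1-T^{-3}$,
\begin{equation}\label{eq:eps}
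\varepsilon_t^2\le CdL\max_a v_a^\top\Lambda_t^{-1}v_a\qquad(t_0\le t\le T).
\end{equation}
\end{lemma}

\begin{proof}
The gradient of the log-likelihood at $\htheta_t$ is $S_t-\bar\Lambda_t\htheta_t$. Its inner product with $\htheta_t$ is nonnegative, because $\Theta$ is convex and contains $0$. The first claim follows from \eqref{eq:weights} and the Cauchy--Schwarz inequality. If $\varepsilon_t<1/B$, then $\htheta_t$ is interior by Assumption~\ref{a:2}, so the gradient vanishes.

We use Theorem~1 of Abbasi-Yadkori, P\'al, and Szepesv\'ari (2011). For predictable $x_t$, martingale differences $|\xi_t|\le R$, and a deterministic $V\succ0$, it states that with probability at least $1-\eta$,
\[
S_t^\top(V+\Lambda_t)^{-1}S_t\le R^2\{\log\det(I+V^{-1}\Lambda_t)+2\log(1/\eta)\}\quad\text{for all }t.
\]
Take $V=T^{-B}I$ and $\eta=T^{-3}$. For $t_0\le t\le T$ we have $V\preceq\Lambda_t\preceq BdT\,I$, and also $d\le T$. Thus $S_t^\top\Lambda_t^{-1}S_t\le CdL$. Another application of Cauchy--Schwarz gives \eqref{eq:eps}.
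\end{proof}

Let $\psi_t=(\det\Lambda_t)^{1/d}$ for the D-optimal rule, and $\psi_t=\tr W/\tr(W\Lambda_t^{-1})$ for the weighted A-optimal rule. An exactly optimal test would have $\psi_t=t$.

\begin{lemma}\label{lem:progress}
On $\mathcal G$, $\psi_t\ge t-C(dL\sqrt t+d^3L^2)$ for $t_0\le t\le T$.
\end{lemma}

\begin{proof}
Let $\ell_t=x_{t+1}^\top\Lambda_t^{-1}x_{t+1}$ and $\bar\ell_t=\min(1,\ell_t)$. The standard determinant argument gives
\[
\sum_{t=t_0}^{T-1}\bar\ell_t\le2\sum_{t=t_0}^{T-1}\log(1+\ell_t)=2\log\frac{\det\Lambda_T}{\det\Lambda_{t_0}}\le CdL .
\]
By Cauchy--Schwarz and $t_0\le Bd$, it suffices to prove
\begin{equation}\label{eq:step}
\psi_{t+1}-\psi_t\ge1-C(dL\bar\ell_t)^{1/2}-Cd^2L\bar\ell_t .
\end{equation}
Since $\psi_t$ is nondecreasing, we may assume $d^2L\bar\ell_t\le c_0$ for a small constant $c_0$. Then $\bar\ell_t=\ell_t$ and $d\ell_t\le c_0$. We drop the index $t$ and write $x=x_{t+1}$.

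\emph{D-optimal rule.} By \eqref{eq:weights} and \eqref{eq:gains}, $v_a^\top\Lambda^{-1}v_a\le e^{4\varepsilon}\ell$ for every $a$. Thus $\varepsilon^2\le CdL\ell$ by \eqref{eq:eps}. Averaging over $\pi$ gives $e^{4\varepsilon}\ell\ge\tr\Lambda^{-1}\ge d/\psi$. Therefore
\[
\psi_{t+1}-\psi_t=\psi\{(1+\ell)^{1/d}-1\}\ge\frac{\psi\ell}{d(1+\ell)}\ge\frac{e^{-4\varepsilon}}{1+\ell}\ge1-4\varepsilon-\ell,
\]
which proves \eqref{eq:step}.

\emph{Weighted A-optimal rule.} Put $A=\hat\Lambda^{-1}$, $\mu=\|A\|$, and $K^2=\tr(WA^2)\ge\mu^2/B$. The selected gain in \eqref{eq:gains} is at least the $\pi$-average of the gains. Hence
\begin{equation}\label{eq:avg}
\frac{e^{-2\varepsilon}K^2}{1+Cd\mu}\le|Ax|_W^2\le\mu\,x^\top Ax\le C\mu\ell .
\end{equation}
This implies $\mu\le C\ell(1+Cd\mu)$. As $d\ell\le c_0$, we get $\mu\le C\ell$, and then $K^2\le C\mu\ell$.

Set $\eta=d(L\ell)^{1/2}\mu/K\le(Bc_0)^{1/2}$. From \eqref{eq:eps} and $\mu\le C\ell\mu^2/K^2$,
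\[
\varepsilon\le Cd(L\mu)^{1/2}\le C\eta .
\]
Using the first of these bounds,
\[
|Ax-\Lambda^{-1}x|=|A(\Lambda-\hat\Lambda)\Lambda^{-1}x|\le C\mu^{1/2}\varepsilon\,\ell^{1/2}\le C\eta K .
\]
Together with \eqref{eq:avg}, this gives $|\Lambda^{-1}x|_W^2\ge(1-C\eta-Cd\ell)K^2$, where the factor is positive if $c_0$ is small. The Sherman--Morrison formula and $\tr(W\Lambda^{-1})\le e^{\varepsilon}\tr(WA)$ now give
\begin{equation}\label{eq:Astep}
\psi_{t+1}-\psi_t\ge\frac{\tr W\;|\Lambda^{-1}x|_W^2}{(1+\ell)\{\tr(W\Lambda^{-1})\}^2}
\ge(1-C\eta-Cd\ell)\frac{K^2\tr W}{\{\tr(WA)\}^2}.
\end{equation}

The error $\eta$ is larger when $A$ is ill conditioned, but so is the last ratio. Write that ratio as $1/(1-s)$ with $s\in[0,1)$, and let $m=\tr(WA)/\tr W\le K(B/d)^{1/2}$. Then
\[
sK^2=\tr\{W(A-mI)^2\}\ge(\mu-m)^2/B,
\]
so $\mu/K\le C(d^{-1/2}+s^{1/2})$. Since $1/(1-s)\ge1+s$, the right side of \eqref{eq:Astep} is at least
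\[
1+s-C(dL\ell)^{1/2}-Cd(L\ell s)^{1/2}-Cd\ell .
\]
Finally, $s-Cd(L\ell s)^{1/2}\ge-C^2d^2L\ell/4$. This proves \eqref{eq:step}.
\end{proof}

We measure the distance from the optimum by the Bregman divergence
\[
D(\Gamma)=\Phi(\Gamma)-\Phi(I)+\tr\{W(\Gamma-I)\}=\tr\{Wg(\Gamma)\},\qquad D_t=D(\Gamma_t).
\]
Here $g(y)=y-1-\log y$ for the D-criterion, and $g(y)=(y-1)^2/y$ for the A-criterion.

\begin{lemma}\label{lem:burn}
Let $t_1=\lceil C_1d^4L^2\rceil$ with $C_1$ sufficiently large. On $\mathcal G$, for $t_1\le t\le T$,
\begin{gather*}
\|\Gamma_t-I\|\le\tfrac14,\qquad c\|\Gamma_t-I\|^2\le D_t\le Cd^2L/\sqrt t,\qquad \htheta_t=\bar\Gamma_t^{-1}S_t/t,\\
\varepsilon_t\le C\min\{d\sqrt{L/t},\ \sqrt d\,|S_t|/t\},\qquad
\|\hat\Gamma_t-I\|+\|\bar\Gamma_t-I\|\le C(D_t^{1/2}+\varepsilon_t).
\end{gather*}
The eigenvalues of $\hat\Gamma_t$ and $\bar\Gamma_t$ lie in $[c,C]$.
\end{lemma}

\begin{proof}
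For $t\ge t_1$, Lemma~\ref{lem:progress} gives $\psi_t/t\ge1-CdL/\sqrt t$. The difference $\Phi(\Gamma_t)-\Phi(I)$ equals $d\log(t/\psi_t)$ or $(t/\psi_t-1)\tr W$, so it is at most $Cd^2L/\sqrt t$. By \eqref{eq:equiv}, $\tr\{W(\Gamma_t-I)\}\le0$, so the same bound holds for $D_t$.

Every eigenvalue $\lambda$ of $\Gamma_t$ satisfies $g(\lambda)\le BD_t$. For large $C_1$ this gives both bounds on $\|\Gamma_t-I\|$. Then \eqref{eq:eps} gives $\varepsilon_t\le Cd\sqrt{L/t}<1/B$. The remaining claims follow from Lemma~\ref{lem:mle}, \eqref{eq:weights}, and $\varepsilon_t\le C\sqrt d\,|\htheta_t|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Put $\tau=(d^4L^2/T)^{1/4}$. On $\mathcal G$, Lemma~\ref{lem:burn} gives $D_T^{1/2}+\varepsilon_T\le C\tau$, and hence the first statement. It also gives, on $\mathcal G$,
\[
T|\htheta_T|_W^2=\{1+O(\tau)\}|S_T|_W^2/T,\qquad \tr(W\Gamma_T)=\{1+O(\tau)\}\tr W .
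\]
We have $\E|S_T|_W^2/T=\E\tr(W\Gamma_T)$. On every outcome, $|\htheta_T|^2=\sum_a\pi_a(v_a^\top\htheta_T)^2\le C$, $|S_T|^2\le CdT^2$, and $\tr(W\Gamma_T)\le d$. Thus $\mathcal G^c$ contributes $O(dT^{-2})$ to each expectation. Since $\tr W\ge d/B$, the second statement follows.
\end{proof}

The next lemma is the main step. A logit can be misestimated by as much as $d/\sqrt t$, and the rule may favor the items whose logits are most in error. We show that, on average over time, the errors that affect the selection have only the smaller size $\sqrt{d/t}$.

\begin{lemma}\label{lem:sharp}
If $T\ge\max(d^5,t_1)$, then $\E(D_T\mathbf 1_{\mathcal G})\le Cd^{3/2}/\sqrt T$.
\end{lemma}

\begin{proof}
\emph{Step 1: error in the gains.} Work on $\mathcal G$ with $t_1\le t<T$. Let $J=-\nabla\Phi(\Gamma_t)$, which equals $\Gamma_t^{-1}$ or $\Gamma_t^{-1}W\Gamma_t^{-1}$. Let $\hat\sigma_a$ be the gain in \eqref{eq:gains}, multiplied by $t$ or $t^2$ respectively. By \eqref{eq:equiv}, \eqref{eq:weights}, and the identity $\hat\Gamma_t^{-1}-\Gamma_t^{-1}=-\hat\Gamma_t^{-1}(\hat\Gamma_t-\Gamma_t)\Gamma_t^{-1}$,
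\[
|\hat\sigma_a-v_a^\top Jv_a|\le C\big\{d\,|v_a^\top\htheta_t|+\sqrt d\,|(\hat\Gamma_t-\Gamma_t)\Gamma_t^{-1}v_a|+d^2/t\big\}.
\]
For any vector $y$, we have $(\hat\Gamma_t-\Gamma_t)y=t^{-1}\sum_{s\le t}(r_{j_s}-1)(x_s^\top y)x_s$. Taking inner products with unit vectors, and using Cauchy--Schwarz and $\|\Gamma_t\|\le C$, we obtain
\[
|(\hat\Gamma_t-\Gamma_t)y|^2\le\frac Ct\sum_{s\le t}(x_s^\top y)^2(x_s^\top\htheta_t)^2 .
\]
Define
\[
Q_t(a)=v_av_a^\top+\frac1{dt}\sum_{s\le t}(x_s^\top\Gamma_t^{-1}v_a)^2x_sx_s^\top,\qquad Q_t=Q_t(j_{t+1}).
\]
We have shown that
\[
|\hat\sigma_a-v_a^\top Jv_a|\le Cd\{\htheta_t^\top Q_t(a)\htheta_t\}^{1/2}+Cd^2/t .
\]
By \eqref{eq:equiv}, $\|Q_t(a)\|\le Cd$ and $\sum_a\pi_aQ_t(a)\preceq CI$. Since $\hat\sigma_{j_{t+1}}\ge\sum_a\pi_a\hat\sigma_a$, it follows that
\[
\tr J-x_{t+1}^\top Jx_{t+1}\le Cd\big\{(\htheta_t^\top Q_t\htheta_t)^{1/2}+|\htheta_t|\big\}+Cd^2/t .
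\]

Lemma~\ref{lem:burn} gives $|\htheta_t|\le C|S_t|/t$ and
\[
|\htheta_t-S_t/t|\le C\big(D_t^{1/2}+\sqrt d\,|S_t|/t\big)|S_t|/t .
\]
Replace $\htheta_t$ by $S_t/t$ in the quadratic form, using $\|Q_t\|\le Cd$. This produces the term $Cd^{3/2}D_t^{1/2}|S_t|/t$, which is at most $D_t/10+C'd^3|S_t|^2/t^2$. Hence
\begin{equation}\label{eq:gainerror}
\tr J-x_{t+1}^\top Jx_{t+1}\le D_t/10+CR_t,
\end{equation}
where
\[
R_t=\frac{d\,(S_t^\top Q_tS_t)^{1/2}}t+\frac{d|S_t|}t+\frac{d^3|S_t|^2}{t^2}+\frac{d^2}t .
\]

\emph{Step 2: contraction.} The gradient of $D$ at $\Gamma_t$ is $W-J$. By \eqref{eq:equiv} and \eqref{eq:gainerror},
\[
\tr\{(W-J)(x_{t+1}x_{t+1}^\top-I)\}\le D_t/10+CR_t .
\]
Both choices of $g$ satisfy $(y-1)g'(y)\ge\frac85g(y)$ on $[\frac34,\frac54]$. Since $\Gamma_t-I$ commutes with $\Gamma_t$,
\[
\tr\{(W-J)(\Gamma_t-I)\}=\tr\{Wg'(\Gamma_t)(\Gamma_t-I)\}\ge\tfrac85D_t .
\]
The increment $\Gamma_{t+1}-\Gamma_t=(x_{t+1}x_{t+1}^\top-\Gamma_t)/(t+1)$ has Frobenius norm at most $Cd/t$. On the convex set $\|\Gamma-I\|\le\frac14$, the Hessian of $D$ is bounded by $C$ with respect to that norm. Taylor's formula gives
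\[
D_{t+1}\le\Big\{1-\frac3{2(t+1)}\Big\}D_t+\frac{CR_t}t .
\]
Iterating from $D_{t_1}\le C$, we obtain on $\mathcal G$
\begin{equation}\label{eq:iterate}
D_T\le C(t_1/T)^{3/2}+CT^{-3/2}\sum_{t=t_1}^{T-1}\sqrt t\,R_t .
\end{equation}

\emph{Step 3: a bound on the sum of the $Q_t$.} Fix $n=2^kt_1<T$, and let sums over $t$ run over $n\le t<\min(2n,T)$. Let $\chi_t$ indicate that $\|\Gamma_s-I\|\le\frac14$ for all $t_1\le s\le t+1$. Both $\chi_t$ and $Q_t$ are $\mathcal F_t$-measurable, because $j_{t+1}$ is. Also, $\chi_t$ is nonincreasing and equals one on $\mathcal G$. We claim that on every outcome
\begin{equation}\label{eq:budget}
\sum_t\chi_tQ_t\preceq C_2n\,I .
\end{equation}
Let $t'$ be the last index in the block with $\chi_{t'}=1$. If there is none, the claim is trivial. Otherwise, first, $\sum_t\chi_tx_{t+1}x_{t+1}^\top\preceq\Lambda_{t'+1}\preceq CnI$. Second, the Sherman--Morrison formula gives
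\[
\Gamma_t^{-1}x_{t+1}x_{t+1}^\top\Gamma_t^{-1}=t^2(1+\ell_t)(\Lambda_t^{-1}-\Lambda_{t+1}^{-1}).
\]
Here $\ell_t\le C$ for $t\le t'$, so by telescoping these matrices sum to at most $Cn^2\Lambda_n^{-1}\preceq CnI$. Thus $\sum_t\chi_t(x_s^\top\Gamma_t^{-1}x_{t+1})^2\le Cnd$ for each $s$. The second terms of the $\chi_tQ_t$ therefore sum to at most $C\Lambda_{t'}\preceq CnI$. This proves \eqref{eq:budget}.

\emph{Step 4: use of predictability.} Let $P_t=C_2nI-\sum_{n\le s<t}\chi_sQ_s$. Then $0\preceq P_t\preceq C_2nI$, and $P_{t+1}$ is $\mathcal F_t$-measurable. Hence
\[
\E(S_{t+1}^\top P_{t+1}S_{t+1})=\E(S_t^\top P_tS_t)-\E(\chi_tS_t^\top Q_tS_t)+\E(x_{t+1}^\top P_{t+1}x_{t+1}).
\]
Summing over the block gives
\[
\sum_t\E(\chi_tS_t^\top Q_tS_t)\le C_2n\,\E|S_n|^2+C_2Bdn^2\le Cdn^2 .
\]
By Cauchy--Schwarz and $\E|S_t|^2\le Bdt$, we get $\sum_t\E(R_t\mathbf 1_{\mathcal G})\le C(d^{3/2}\sqrt n+d^4)$. Summing over the dyadic blocks in \eqref{eq:iterate} yields
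\[
\E(D_T\mathbf 1_{\mathcal G})\le C\Big(\frac{d^6L^3}{T^{3/2}}+\frac{d^{3/2}}{\sqrt T}+\frac{d^4}T\Big).
\]
Since $T\ge d^5$, the third term is at most the second, and the first is at most $L^3T^{-1/10}\le C$ times the second.
\end{proof}

The last lemma is a standard form of Lindeberg's argument for martingales.

\begin{lemma}\label{lem:clt}
Let $X_t$ be a martingale with $X_0=0$, increments bounded by $\beta$, and predictable quadratic variation $V_t$. Then $\rho(X_T)\le\frac12\E|V_T-1|+\beta\,\E V_T$.
\end{lemma}

\begin{proof}
For a test function $h$, let $U(x,s)=\E h\{x+(1-s)_+^{1/2}G\}$. Its first three derivatives in $x$ are bounded by one. Put $\sigma_t^2=V_t-V_{t-1}$ and $\tau_t^2=(1-V_{t-1})_+-(1-V_t)_+\le\sigma_t^2\le\beta^2$. Then $U(x,V_{t-1})$ is the average of $U(x+\tau_tG,V_t)$ over $G$. As $V_t$ is predictable, Taylor expansion of $U(\cdot,V_t)$ at $X_{t-1}$ gives
\[
\big|\E\{U(X_t,V_t)-U(X_{t-1},V_{t-1})\mid\mathcal F_{t-1}\}\big|\le\tfrac12(\sigma_t^2-\tau_t^2)+\beta\sigma_t^2 .
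\]
Sum over $t$, using $\sum_t(\sigma_t^2-\tau_t^2)=(V_T-1)_+$. Finally, $U(0,0)=\E h(G)$ and $|U(X_T,V_T)-h(X_T)|\le\frac12(1-V_T)_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, first statement]
Since $\rho\le2$, we may assume that $T\ge d^5$ and that $T$ exceeds a large constant. Then $T\ge t_1$. Scale $u$ to have unit length, and let $X=u^\top S_T/\sqrt T$. On $\mathcal G$, Lemma~\ref{lem:burn} gives
\[
Z_T(u)=\frac{u^\top\bar\Gamma_T^{-1}S_T}{(T\,u^\top\hat\Gamma_T^{-1}u)^{1/2}},\qquad
|Z_T(u)-X|\le C\Big(D_T^{1/2}+\frac{\sqrt d\,|S_T|}T\Big)\frac{|S_T|}{\sqrt T}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:sharp},
\[
\E\{|Z_T(u)-X|\mathbf 1_{\mathcal G}\}\le C\Big(\frac{d^{3/2}}{\sqrt T}\Big)^{1/2}\sqrt d+C\frac{d^{3/2}}{\sqrt T}\le C\Big(\frac{d^5}T\Big)^{1/4}.
\]
Now apply Lemma~\ref{lem:clt} to $X$, with $\beta=C\sqrt{d/T}$ and $V_T=u^\top\Gamma_Tu\le Bd$. Lemmas~\ref{lem:burn} and~\ref{lem:sharp} give $\E|V_T-1|\le C(d^3/T)^{1/4}$. Thus $\rho(X)\le C(d^3/T)^{1/4}$. Adding these bounds and $2\Pr(\mathcal G^c)$ completes the proof.
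\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

We analyze the pool \eqref{eq:pool} in its original coordinates. From Appendix~\ref{app:upper} we use only Lemma~\ref{lem:clt} and the form of the gains \eqref{eq:gains}, with $W=W_\delta$; other symbols are defined afresh. Put
\[
n=T/d,\qquad \kappa=d\gamma,\qquad \zeta=\gamma^2\sqrt n=\kappa^2(T/d^5)^{1/2}.
\]
Fix $\eta\in(0,1)$. Throughout, $T\to\infty$ and
\begin{equation}\label{eq:regime}
T\ge d^2,\qquad \zeta\le1,\qquad \eta n^{-1/4}\le\kappa\le\log n .
\end{equation}
Then $d\le n$, $T\le n^2$, $\gamma\le n^{-1/4}$, and $d\gamma^2=\kappa\gamma\to0$.

Constants, including those in $O$ and $\asymp$, depend only on $\delta$. The symbol $\Ot$ also allows a fixed power of $\log n$. Terms $o(\cdot)$ are uniform under \eqref{eq:regime} for fixed $\eta$, and all statements are for sufficiently large $T$. Set $\tau=n^{-1/2}+\kappa\gamma$, and note that
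\begin{equation}\label{eq:tau}
\Ot(\tau)=o\{\min(1,\kappa)\}.
\end{equation}
Let $q=1$ for the D-optimal rule and $q=2$ for the weighted A-optimal rule. Let $\delta_0=1$, and for $i\ge1$ let $\delta_i=1$ if $q=1$ and $\delta_i=\delta$ if $q=2$.

Block $0$ consists of type $0$, and block $i\ge1$ of the types $(i,\pm)$. The index $k$ runs over all blocks, and $i$ over nuisance blocks. The residuals $y_t=Y_t-p_{j_t}(0)$ all have conditional variance $\omega=w(1)$. Let $N_k(t)$ and $S_k(t)$ be the number of items and the sum of residuals in block $k$ up to time $t$. Define $N_i^\pm$ and $S_i^\pm$ likewise for the individual types.

Suppose the types are given weights $w_0,w_i^\pm$ in place of their logistic weights. Block inversion of the resulting information matrix gives
\begin{equation}\label{eq:inverse}
\Lambda^{-1}=\sum_{i}\frac{e_ie_i^\top}{H_i}+\frac{zz^\top}{H_0},\qquad z=e_0-\gamma\sum_i\beta_ie_i,
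\end{equation}
where
\[
H_i=N_i^+w_i^++N_i^-w_i^-,\qquad \beta_i=\frac{N_i^+w_i^+}{H_i},\qquad
H_0=N_0w_0+\gamma^2\sum_i\beta_i(1-\beta_i)H_i .
\]
In particular $|z-e_0|^2\le d\gamma^2$, and for $\sigma\in\{0,1\}$,
\begin{equation}\label{eq:columns}
\Lambda^{-1}e_0=\frac z{H_0},\qquad
\Lambda^{-1}(e_i+\sigma\gamma e_0)=\frac{e_i}{H_i}+\frac{\gamma(\sigma-\beta_i)z}{H_0}.
\end{equation}
Unadorned symbols refer to the logistic weights at $\htheta_t$. Barred symbols refer to their averages along the segment from $0$ to $\htheta_t$. All these weights lie in $[w(3),1/4]$.

\begin{lemma}\label{lem:balance}
On every outcome, $N_k(t)\asymp t/d$ for all $k$ and $t_0\le t\le T$. The test satisfies Assumptions~\ref{a:1}--\ref{a:4} with a constant $B_0$ depending only on $\delta$.
\end{lemma}

\begin{proof}
All $H_k\ge c$, so the denominators in \eqref{eq:gains} are bounded. The vectors $e_i$ and $z$ are nearly orthonormal. By \eqref{eq:columns}, the gain of type $0$ is of order $H_0^{-q}$, and each gain in block $i$ lies between $cH_i^{-q}$ and $C(H_i^{-q}+\gamma^2H_0^{-q})$. Since $\gamma\to0$, the selected block $k$ satisfies $H_k\le C\min_lH_l$.

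We have $H_i\asymp N_i$. Looking at the last time each nuisance block was selected shows that the nuisance counts are comparable at all times. Then $cN_0\le H_0\le C(N_0+d\gamma^2N_i)$. As $d\gamma^2\to0$, selecting block $i$ implies $N_i\le CN_0$. Selecting block $0$ implies $N_0\le CN_i$. All $d$ counts are therefore comparable, and they sum to $t$.

Assumptions~\ref{a:1} and~\ref{a:2} hold with $B=3$. So does Assumption~\ref{a:3}, because $t_0=2d-1$, $\Lambda_{t_0}(0)\succeq\omega I$, and $\mathcal I_*\preceq2\omega I$.

For Assumption~\ref{a:4}, apply \eqref{eq:inverse} to $\mathcal I_*$, with the optimal proportions in place of the counts. Let $f=\tr(W_\delta\mathcal I_*^{-1})$. We have $f\ge cd^2$ because $\tr\mathcal I_*\le1$, and $f\le Cd^2$ by comparison with equal use of the types $0$ and $(i,-)$. First-order optimality says that $\omega|\mathcal I_*^{-1}\alpha_a|_W^2\le f$ for all $a$, with equality if $\pi_a>0$. The inequalities give $H_k\ge c/d$ for every $k$. Every block has positive mass; for block $0$ this is because the other blocks contribute at most $\gamma^2=o(1/d)$ to $H_0$. The equalities and \eqref{eq:columns} then give $H_k\le C/d$. By \eqref{eq:inverse}, all eigenvalues of $\mathcal I_*^{-1}$ are of order $d$.
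\end{proof}

We generate the responses from independent i.i.d.\ sequences, one for each type, read in order as the type is administered. Let $\mathcal A$ be the event that, for every type and every $m\le T$, the first $m$ residuals sum to at most $\sqrt m\log n$ in absolute value. Hoeffding's inequality gives
\[
\Pr(\mathcal A^c)\le4dT\exp(-2\log^2n)=o(n^{-1}).
\]
Define $n_k=T\delta_k^{1/q}/\sum_l\delta_l^{1/q}\asymp n$, so that $n_i=n_1$ for all $i\ge1$. If step $t$ uses a nuisance block $i_t$, let $s_t=\pm1$ be the sign of its type and put $R_t=S_{i_t}(t-1)$.

\begin{lemma}\label{lem:signs}
On $\mathcal A$, the following statements hold.
\begin{enumerate}
\item At time $T$, every coordinate of $\htheta_T$ is $\Ot(n^{-1/2})$, and
\begin{equation}\label{eq:theta0}
\bar H_0\,\htheta_{T,0}=S_0+\gamma\sum_i(S_i^+-\bar\beta_iS_i).
\end{equation}
\item At every step that uses a nuisance block, $s_tR_t\ge|R_t|-\{C\zeta+o(1)\}\sqrt n$.
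\item $N_k(T)=n_k\{1+\Ot(\tau)\}$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Consider any time $t$ with $\nu=t/d\ge\sqrt n$, and write $\vartheta=\htheta_t$. All residual sums are $\Ot(\sqrt\nu)$. With $\theta_0=\vartheta_0$, the derivative of the log-likelihood in $\theta_i$ is
\begin{equation}\label{eq:partial}
S_i-N_i^+\{p(\theta_i+\gamma\vartheta_0-1)-p(-1)\}-N_i^-\{p(\theta_i+1)-p(1)\}.
\end{equation}
It is positive at $\theta_i=-1$ and negative at $\theta_i=1$, so it vanishes at $\vartheta_i$.

Thus the gradient at $\vartheta$ equals $\lambda e_0$ for some $\lambda$ with $\lambda\vartheta_0\ge0$. It also equals the gradient at $0$ minus $\bar\Lambda\vartheta$. Taking the inner product with $\bar z$, and using $\bar\Lambda\bar z=\bar H_0e_0$, gives
\[
\lambda+\bar H_0\vartheta_0=S_0+\gamma\sum_i(S_i^+-\bar\beta_iS_i)=\Ot(\sqrt\nu),
\]
where we used $d\gamma\le\log n$. Hence $\vartheta_0=\Ot(\nu^{-1/2})$. This point is interior, so $\lambda=0$. The mean value theorem in \eqref{eq:partial} gives $\vartheta_i=\Ot(\nu^{-1/2})$, and Taylor expansion then gives
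\begin{equation}\label{eq:thetai}
\vartheta_i=\frac{S_i}{\omega N_i}+\Ot(\gamma\nu^{-1/2}+\nu^{-1}).
\end{equation}
Taking $t=T$ proves the first statement.

2. For $\nu\ge\sqrt n$ we have $H_k\asymp\nu$ for all $k$. Since $|e_i^\top z|\le\gamma$, \eqref{eq:columns} shows that the gains of the types $(i,\pm)$ and $0$ are respectively
\begin{equation}\label{eq:finegains}
\frac{\delta_iw_i^\pm}{H_i^q}\{1+O(\gamma^2+\nu^{-1})\}
\qquad\text{and}\qquad
\frac{w_0}{H_0^q}\{1+O(d\gamma^2+\nu^{-1})\}.
\end{equation}
Here $w_i^+=w(\vartheta_i+\gamma\vartheta_0-1)$ and $w_i^-=w(\vartheta_i+1)$, and $(\log w)'(x)=-\tanh(x/2)$. By \eqref{eq:thetai}, the logarithm of the ratio of the gain of $(i,+)$ to that of $(i,-)$ is
\[
\frac{2\tanh(1/2)}{\omega N_i}\,S_i+O(\gamma^2)+\Ot(\gamma\nu^{-1/2}+\nu^{-1}).
\]
If block $i$ is selected next, the sign of the selected type therefore agrees with that of $S_i$, unless
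\[
|S_i|\le C\gamma^2\nu+\Ot(\gamma\sqrt\nu+1)\le\{C\zeta+o(1)\}\sqrt n .
\]
At times with $\nu<\sqrt n$, including the initial items, $|S_i|=o(\sqrt n)$. The second statement follows.

3. By Lemma~\ref{lem:balance}, the last selection of any block occurs when $\nu\asymp n$. At such a time all weights equal $\omega+\Ot(n^{-1/2})$. By \eqref{eq:finegains}, every gain in every block $k$ is then $\omega^{1-q}\delta_kN_k^{-q}\{1+\Ot(\tau)\}$. Comparing gains at the last selection of block $k$ gives, for all $l$,
\[
N_k(T)/\delta_k^{1/q}\le\{1+\Ot(\tau)\}N_l(T)/\delta_l^{1/q}.
\]
Since the counts sum to $T$, the third statement follows.
\end{proof}

Let $\mathcal H$ be the $\sigma$-field generated by the entire response sequence of type $0$, and put $X=S_0(T)/\sqrt{\omega n_0}$.

\begin{lemma}\label{lem:bias}
There are random variables $\Delta$ and $V$ with
\[
\E\Delta^2\le C\kappa^2,\qquad \E(V\mid\mathcal H)=0,\qquad \E V^2\le C/d,
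\]
and a constant $c_1>0$, such that on $\mathcal A$
\[
Z_T=X+\Delta+\Ot(\tau),\qquad \Delta\le\kappa\{V-c_1+C\zeta+o(1)\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:inverse}, $Z_T=H_0^{1/2}\htheta_{T,0}$. On $\mathcal A$, Lemma~\ref{lem:signs} shows that $H_0$ and $\bar H_0$ equal $\omega n_0\{1+\Ot(\tau)\}$, and that $\bar\beta_i=N_i^+/N_i+\Ot(n^{-1/2})$. With $A_i=N_i^+-N_i^-$,
\[
S_i^+-\frac{N_i^+}{N_i}S_i=\frac12\Big(S_i^+-S_i^--\frac{A_iS_i}{N_i}\Big).
\]
Substitute this in \eqref{eq:theta0} and replace $N_i$ by $n_1$. We obtain $Z_T=X+\Delta+\Ot(\tau)$, where
\begin{equation}\label{eq:Delta}
\Delta=\frac\gamma{2\sqrt{\omega n_0}}\sum_i\Big\{S_i^+(T)-S_i^-(T)-\frac{A_i(T)S_i(T)}{n_1}\Big\}.
\end{equation}

Let $\sum'$ denote summation over the steps that use a nuisance block. At such a step, $A_{i_t}S_{i_t}$ increases by $s_tR_t+A_{i_t}(t)y_t$. Therefore
\begin{equation}\label{eq:Delta2}
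\Delta=\frac\gamma{2\sqrt{\omega n_0}}\Big(U-\frac1{n_1}{\sum}'s_tR_t\Big),\qquad
U={\sum}'\Big\{s_t-\frac{A_{i_t}(t)}{n_1}\Big\}y_t .
\end{equation}
The residuals of the nuisance blocks remain martingale differences when $\mathcal H$ is added to the history. The coefficients in $U$ are predictable and bounded, so $\E(U\mid\mathcal H)=0$ and $\E U^2\le Cdn$.

Each martingale $S_i$ has at most $Cn$ nonzero increments, each bounded by one. Burkholder's inequality gives $\E\max_tS_i(t)^4\le Cn^2$. Consequently
\begin{equation}\label{eq:moments}
\E{\sum}'R_t^4\le Cdn^3,\qquad \E\Big({\sum}'|R_t|\Big)^2\le T\,\E{\sum}'R_t^2\le Cd^2n^3 .
\end{equation}
This proves $\E\Delta^2\le C\kappa^2$.

It remains to bound $\sum'|R_t|$ from below. Let $a=c_2\sqrt n$ with $c_2$ small, and let $F(x)=(|x|^3-ax^2)/3\ge-a^3/3$. For a centered variable $y$ with $|y|\le1$ and variance $\omega$, Taylor's formula gives
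\[
\E F(x+y)-F(x)\le\omega|x|-(a\omega-1)/3 .
\]
Summing along the test,
\[
-\frac{da^3}3\le\sum_iF\{S_i(T)\}\le\omega{\sum}'|R_t|-\frac{a\omega-1}3\{T-N_0(T)\}+U',
\]
where $U'$ is a sum of martingale differences bounded by $C(R_t^2+n)$. Thus $\E(U'\mid\mathcal H)=0$, and $\E U'^2\le Cdn^3$ by \eqref{eq:moments}. Lemma~\ref{lem:balance} and $d\ge2$ give $T-N_0(T)\ge cdn$. For sufficiently small $c_2$ we conclude that
\[
\omega{\sum}'|R_t|\ge c\,dn^{3/2}-U' .
\]
Insert this bound and the second statement of Lemma~\ref{lem:signs} into \eqref{eq:Delta2}. The claim follows with
\[
V=\frac{U+U'/(\omega n_1)}{2d\sqrt{\omega n_0}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, second statement]
Choose $\gamma$ so that $\kappa=\eta\min\{1,(d^5/T)^{1/4}\}$. Then \eqref{eq:regime} holds, $\kappa\le\eta$, and $\zeta\le\eta^2$. Let $h$ be the standard normal distribution function. It is an admissible test function, with $h'>0$ and $\E h(G)=1/2$. By Lemma~\ref{lem:bias}, \eqref{eq:tau}, and Taylor's formula,
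\[
\E h(Z_T)\le\E h(X)+\E\{h'(X)\Delta\}+C\kappa^2+o(\kappa).
\]
The variable $X$ is the terminal value of a martingale with increments $O(n^{-1/2})$. Its predictable quadratic variation $N_0(T)/n_0$ is bounded, and equals $1+\Ot(\tau)$ on $\mathcal A$. Lemma~\ref{lem:clt} gives $\E h(X)=1/2+o(\kappa)$.

Let $X'$ be the sum of the first $\lfloor n_0\rfloor$ residuals in the sequence of type $0$, divided by $\sqrt{\omega n_0}$. It is $\mathcal H$-measurable and asymptotically standard normal. Since $N_0(T)/n_0\to1$ in probability, Kolmogorov's maximal inequality gives $X-X'\to0$ in probability. As $h'$ is bounded and Lipschitz, Cauchy--Schwarz gives $\E\{h'(X)\Delta\}=\E\{h'(X')\Delta\}+o(\kappa)$.

We have $\E\{h'(X')V\}=0$, and the contributions of $\mathcal A^c$ are $o(\kappa)$ by Cauchy--Schwarz. Lemma~\ref{lem:bias} therefore yields
\[
\E h(Z_T)\le\tfrac12-\kappa\big\{(c_1-C\eta^2)\,\E h'(G)-C\eta-o(1)\big\}.
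\]
The constants $c_1$ and $C$ do not depend on $\eta$. Choosing first $\eta$ small and then $T_0$ large gives $\rho(Z_T)\ge c\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, third statement]
Here $d\to\infty$. Choose $\gamma$ so that $\kappa=\min\{\log n,(d^5/T)^{1/8}\}$. Then $\kappa\to\infty$, $\zeta\to0$, and \eqref{eq:regime} holds. Since $\E X^2\le C$ and $\E V^2\le C/d$, Lemma~\ref{lem:bias} gives
\[
Z_T\le O_P(1)-\kappa\{c_1-o_P(1)\}.
\]
Hence $Z_T\to-\infty$ in probability.
\end{proof}

\begin{proof}[Verification of Remark~\ref{rem:stable}]
On $\mathcal A$, Lemma~\ref{lem:signs} gives consistency in the maximum norm, and $H_k/(\omega n_k)\to1$ uniformly in $k$. Since $|z-e_0|\to0$, \eqref{eq:inverse} shows that $\Lambda_T(\htheta_T)$, normalized on both sides by $\operatorname{diag}(\omega n_k)^{-1/2}$, tends to $I$ in operator norm.

Now take a nonadaptive test with $N_k=n_k+O(1)$ and $|A_i|\le1$. The derivation of \eqref{eq:theta0} and \eqref{eq:Delta} uses only the block sizes and the event $\mathcal A$, so it applies to this test, and so does the preceding paragraph. In this case $\E\Delta^2\le Cd\gamma^2\to0$. Thus $Z_T=X+o_P(1)$ is asymptotically standard normal.
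\end{proof}

\end{document}
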